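\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\peel}{\mathrm{peel}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}[Theorem]{Algorithm}

\title{Optimal Rates in Agnostic Active Learning with Abstention:\\ Expectation versus Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

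\begin{document}
\maketitle

\begin{abstract}
We determine the order of the exponential savings that abstention gives in agnostic active classification. For every infinite class with a finite star number, excess risk $\eps$ with probability $1-\delta$ costs $\Theta(\log(1/\eps)\log(1/\delta))$ labels, while expected excess risk $\eps$ costs only $\Theta(\log(1/\eps))$. The second rate can be reached only by a learner that makes up for its failures by outperforming the best classifier in the class. The mid-point classifiers of Puchkin and Zhivotovskiy need $\Theta(\log^2(1/\eps))$ labels even in expectation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The model case of exponential savings in active learning is noisy binary search. If the Bayes rule is a threshold and the noise is bounded, then
\begin{equation}
\label{eq:bz}
O\big(\log(1/\eps)+\log(1/\delta)\big)
\end{equation}
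labels give excess risk $\eps$ with probability $1-\delta$ \citep{BZ74,CN08}. Taking $\delta=\eps$ shows that the expected excess risk after $n$ labels is $e^{-\Omega(n)}$. Without assumptions on the distribution, $\Omega(1/\eps^2)$ labels are needed \citep{K06}.

\citet{PZ21} recovered exponential savings for all distributions by letting the classifier abstain at the price $1/2-p$, as in \citet{Chow70}. For a class $\F$ with VC dimension $d$ and disagreement coefficient $\theta(\cdot)$, their Theorem 3.1 bounds the number of labels by
\begin{equation}
\label{eq:pz}
O\left(\frac{\theta(\eps/p)}{p^2}\left(d\log^2\frac{d}{p\eps}+\log^2\frac1\delta\right)\right).
\end{equation}
The coefficient $\theta$ is bounded over all distributions exactly when the star number of $\F$ is finite \citep{HY15}. Their learner returns a \emph{mid-point classifier}, which follows two members of $\F$ where they agree and abstains elsewhere.

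The bound \eqref{eq:pz} is the square of \eqref{eq:bz}, so it gives expected excess risk only $e^{-\Omega(\sqrt n)}$. The lower bounds discussed in \citet{PZ21} are inherited from well-specified problems and have the order of \eqref{eq:bz}. This leaves the following question.

\begin{tcolorbox}
Does abstention restore the exponential rate of noisy binary search, or only a root-exponential rate?
\end{tcolorbox}

The answer depends on whether the guarantee is in probability or in expectation.

\begin{Theorem}[A simplified statement]
\label{thm:simple}
Let $\F$ be any infinite class with star number $s<\infty$. Let $p\le 1/10$, $\delta\le 1/8$ and $\eps\le\eps_0(s,p)$. Write $\ex$ for the Chow risk of the output minus the best risk in $\F$. Up to factors depending only on $s$, the following numbers of labels are necessary and sufficient for a guarantee valid under all distributions.
\begin{center}
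\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Guarantee & Number of labels\\
\hline
$\Pr(\ex>\eps)\le\delta$ & $p^{-2}\log(1/\eps)\log(1/\delta)$\\
$\E\,\ex\le\eps$ & $p^{-2}\log(1/\eps)$\\
$\E\max\{\ex,0\}\le\eps$ & $p^{-2}\log^2(1/\eps)$\\
$\E\,\ex\le\eps$ with a mid-point output & $p^{-2}\log^2(1/\eps)$\\
\hline
\end{tabular}
\end{center}
\end{Theorem}

We allow classifiers that predict at random, and the lower bounds cover them. The upper bounds use this freedom only in the first row, and only for $\delta>1/\log(1/\eps)$.

By the first row, the squared logarithm in \eqref{eq:pz} cannot be removed at $\delta=\eps$ for any infinite class. By the second row, the minimax expected excess risk is nevertheless $e^{-\Theta(n)}$. These facts are compatible because $\ex$ can be negative.

\begin{Example}
Take two instances $x_1<x_2$ with masses $4/5$ and $1/5$, whose $\pm1$-valued labels have means $h$ and $-h$. Thresholds realize the patterns $(-,-)$, $(-,+)$ and $(+,+)$, and the last is the best. Suppose the learner has found the sign at $x_2$. If it misses the sign at $x_1$, it outputs $(-,-)$ and $\ex=3h/5$. Otherwise it can output $(+,-)$, which is not a threshold, and $\ex=-h/5$. A probability $1/4$ of missing the sign at $x_1$ therefore costs nothing in expectation. Our lower bound repeats this configuration on $\log(1/\eps)$ scales. A guarantee in probability forces the learner to test every scale with confidence $1-\delta$. For a guarantee in expectation, constant confidence per scale turns out to be enough.
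\end{Example}

\subsection{Our contributions}
\begin{itemize}
\item Section \ref{sec:lower} contains the lower bounds of Theorem \ref{thm:simple}. It also shows that the disagreement coefficient cannot replace the star number in the second row.
\item Section \ref{sec:mid} determines what mid-point classifiers can achieve. For thresholds they lose a factor $\log\log(1/\eps)$ even at constant confidence.
\item Section \ref{sec:upper} gives an algorithm attaining the first two rows for every class with a finite star number. This is the main technical part of the paper.
\end{itemize}

\subsection{Related work}

Fast rates through abstention were first obtained in passive and online learning \citep{BZ19,NZ20}. After \citet{PZ21}, \citet{ZN22} gave oracle-efficient active learners with polylogarithmic label complexity when the regression function is modeled by a known class. For agnostic active learning without abstention, see \citet{H25}. Algorithms that eliminate classifiers scale by scale \citep{BBL09} pay for a union bound over the scales. For thresholds with bounded noise this leads to bounds of order $\log(1/\eps)\log(\log(1/\eps)/\delta)$; see, for example, \citet{JJ19}.

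\paragraph{Relations to known lower bounds.}
\citet{RR11} and \citet{HY15} hide one flipped label among instances of equal mass that form a star. We use the same change of measure with geometrically decreasing masses. Once the Bayes rule may leave the class, a triangular pattern can take the place of the star. Such patterns also appear in the study of the eluder dimension \citep{LKFS22}.

\paragraph{Relations to model selection aggregation.}
\citet{A07} showed that progressive mixture rules are optimal in expectation but not in deviation, and traced this to negative excess risk. He repaired the defect by an estimator that combines two members of the class. In our problem the gap holds for every algorithm, and mid-points of two members are suboptimal. \citet{PZ21} use negative excess risk as a reason to stop early. We also use it to pay for errors that are never detected.

\paragraph{Relations to earlier techniques.}
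Our first subroutine runs exponential weights on pairs of classifiers. Splitting pairs is an idea of \citet{D05}, and its connection with the star number is due to \citet{HY15}. Multiplicative weights are standard in noisy search \citep{N11}. Abstention pays for their variance as in \citet{NZ20}, and the linearized score is in the spirit of \citet{W17}. Our second subroutine combines a backtracking walk \citep{FRPU94} with unbiased estimates of regret, as in label-efficient prediction \citep{CLS05}.

\section{Notation and Setup}
\label{sec:notation}

We write $\log x=\max\{\ln x,1\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Labels and members of $\F$ take values in $\{-1,1\}$, and $y(x)=\E[Y\mid X=x]$. The star number $s$ is the largest $k$ for which there are $x_1,\dots,x_k$ and $f_0,\dots,f_k\in\F$ such that, among these points, $f_i$ differs from $f_0$ exactly at $x_i$. Such a set of points is a \emph{star} centered at $f_0$. We assume $|\F|\ge2$, so that $1\le d\le s$.

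A classifier is a function $\mu:\X\to[-1,1]$. At $x$ it predicts $\sign\mu(x)$ with probability $|\mu(x)|$ and abstains otherwise. Other forms of randomization are no better, since a fair guess can be replaced by abstention. For $p\in(0,1/2]$, the Chow risk and the excess risk are
\[
R^p(\mu)=\E\Big[\tfrac12(1-\mu(X)Y)-p(1-|\mu(X)|)\Big],
\qquad
\ex(\mu)=R^p(\mu)-\inf_{f\in\F}R^p(f).
\]
Deterministic classifiers take values in $\{-1,0,1\}$. Mid-point classifiers are the functions $(f+f')/2$ with $f,f'\in\F$. If $u$ is uniform on $[0,1]$, the deterministic classifier $\mathbf 1[|\mu|>u]\sign\mu$ has expected risk $R^p(\mu)$. Random predictions are therefore never needed for a bound in expectation.

A learner sees an infinite i.i.d.\ sequence of instances, may use internal randomness, and adaptively requests at most $n$ labels. Let $n(\eps,\delta)$, $\bar n(\eps)$ and $\bar n_+(\eps)$ be the least budgets with which a learner can guarantee, respectively,
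\[
\Pr(\ex>\eps)\le\delta,\qquad \E\,\ex\le\eps,\qquad \E\max\{\ex,0\}\le\eps
\]
for all distributions. The superscript ``mid'' restricts the output to mid-point classifiers.

For a measure $\rho$ on $\X$ with total mass $|\rho|$, define the \emph{gain}
\[
G_\rho(\mu)=\int\big(\mu y+2p(1-|\mu|)\big)\,d\rho .
\]
The integrand lies in $[-1,1]$, and $R^p=(1-G_{P_X})/2$. We call $G_\rho(f)-G_\rho(\mu)$ the \emph{regret} of $\mu$ against $f$ on $\rho$. For $f,f'\in\F$,
\begin{equation}
\label{eq:mid}
G_\rho\Big(\frac{f+f'}2\Big)=\frac{G_\rho(f)+G_\rho(f')}2+2p\,\rho(f\ne f').
\end{equation}
If $\rho=\sum_i\rho_i$, then \emph{using $\mu_i$ on $\rho_i$} means forming $\mu=\sum_i\frac{d\rho_i}{d\rho}\mu_i$. By concavity,
\begin{equation}
\label{eq:glue}
G_\rho(\mu)\ge\sum_iG_{\rho_i}(\mu_i).
\end{equation}

\section{Lower bounds for active learning with abstention}
\label{sec:lower}

A \emph{$(k,J)$-ladder} consists of distinct points $x_{ij}$ and classifiers $f_0,f_{ij}\in\F$, for $1\le i\le k$ and $1\le j\le J$, with the following property. Among these points, $f_{ij}$ differs from $f_0$ at $x_{ij}$, possibly at some $x_{il}$ with $l>j$, and nowhere else.

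\begin{Theorem}
\label{thm:lower}
Let $p\le1/10$. If $\F$ contains a $(k,J)$-ladder and $\eps\le p4^{-J}/k$, then
\[
n(\eps,\delta)\ge\frac{kJ}{55p^2}\ln\frac1{4\delta}.
\]
The bound already holds for a family of $kJ+1$ distributions with a common marginal and $|y(X)|=5p$.
\end{Theorem}

A $(k,1)$-ladder is a star, and this case is the known lower bound. The extra factor $J$ is available because every infinite class contains $(1,J)$-ladders for all $J$.

\begin{Corollary}
\label{cor:lower}
Let $p\le1/10$ and $\delta\le1/8$.
\begin{enumerate}
\item[(a)] For every infinite class and $\eps\le p^4$,
\[
n(\eps,\delta)\gtrsim\frac1{p^2}\log\frac1\eps\log\frac1\delta,
\qquad
\bar n_+(\eps)\gtrsim\frac1{p^2}\log^2\frac1\eps .
\]
\item[(b)] For every class with star number $s<\infty$, we have $\bar n(\eps)\ge\frac{s}{55p^2}\ln\frac{p}{16s\eps}$.
\item[(c)] For every $s\ge2$, some class with $d=1$ and star number at most $s$ satisfies $n(\eps,\delta)\gtrsim\frac s{p^2}\log\frac1\eps\log\frac1\delta$ for all $\eps\le(p/s)^2$.
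\end{enumerate}
\end{Corollary}

The proofs are in Appendix \ref{app:lower}. The hard distributions have bounded noise, so for thresholds the difference from \eqref{eq:bz} is caused by misspecification alone.

\begin{Remark}
\label{rem:theta}
For $k=1$ the masses in the proof decrease by a factor of $4$. The points of mass at most $t$ then have total mass at most $4t/3$, so $\theta(\cdot)\le4/3$ for every class. Now let $\F$ consist of the functions on $\mathbb N$ that are positive on at most one point, and take $f_0\equiv-1$. All the hard distributions have their Bayes rule in $\F$, so $\ex\ge0$, and the bound on $\bar n_+$ applies to $\E\,\ex$ itself. Thus the conditions $d=1$ and $\theta\le4/3$ do not allow fewer than order $p^{-2}\log^2(1/\eps)$ labels, even in expectation.
\end{Remark}

\subsection{The limits of mid-point classifiers}
\label{sec:mid}

On the hard distributions with $k=1$, no mid-point classifier has negative excess risk. This gives the first claim below.

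\begin{Theorem}
\label{thm:midlower}
Let $p\le1/10$, $\delta\le1/8$ and $\eps\le p^4$. Every infinite class satisfies $\bar n^{\rm mid}(\eps)\gtrsim p^{-2}\log^2(1/\eps)$. For thresholds on the real line,
\[
n^{\rm mid}(\eps,\delta)\gtrsim\frac1{p^2}\log\frac1\eps\,\log\frac{\log(1/\eps)}\delta .
\]
\end{Theorem}

Both bounds are attained by the method of \citet{PZ21}, run with a sharper uniform convergence bound.

\begin{Proposition}
\label{prop:midupper}
For $s<\infty$ and $p,\eps,\delta\in(0,1/2]$,
\[
n^{\rm mid}(\eps,\delta)\lesssim\frac s{p^2}\log\frac1\eps\left(d\log s+\log\frac{\log(1/\eps)}\delta\right).
\]
\end{Proposition}

The proofs are in Appendices \ref{app:midlower} and \ref{app:midupper}. Using accuracy and failure probability $\eps/2$ in Proposition \ref{prop:midupper} gives the upper bounds in the last two rows of Theorem \ref{thm:simple}.

\section{Matching upper bounds}
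\label{sec:upper}

The next result completes the proof of Theorem \ref{thm:simple}.

\begin{Theorem}
\label{thm:upper}
For $s<\infty$ and $p,\eps,\delta\in(0,1/2]$, Algorithm \ref{alg:learn} gives
\begin{align*}
\bar n(\eps)&\lesssim\frac s{p^2}\left(d\log s\,\log\frac1\eps+\log^4\frac sp\right),\\
n(\eps,\delta)&\lesssim\frac s{p^2}\left(\Big(d\log s+\log\frac1\delta\Big)\log\frac1\eps+\log^4\frac sp\right).
\end{align*}
\end{Theorem}

For the classes of Corollary \ref{cor:lower}(c), the second bound is optimal up to an absolute constant when $\delta\le\min\{1/s,1/8\}$ and $\eps$ is small.

\subsection{Strategy of the proof and two subroutines}
\label{sec:strategy}

\paragraph{Reduction to a finite space.}
Unlabeled data are free. For any $\gamma>0$, with probability $1-\gamma$ they provide a finite $\gamma$-cover of $\F$ in the metric $P_X(f\ne f')$: keep one classifier for each labeling of a large sample. The cover cuts $\X$ into finitely many cells. With probability $1-\gamma$, a second unlabeled sample estimates the law of the cell within $\gamma$ in total variation. An independent label from any observed cell is obtained by waiting for the next instance in it. Treating cells as points increases neither $s$ nor $d$, and it changes excess risks and failure probabilities by $O(\gamma)$.

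From now on we therefore assume that $\X$ is finite, that the marginal is known, and that any point of its support can be queried repeatedly. To \emph{draw from} a measure $\nu$ is to sample $X\sim\nu/|\nu|$ and request a fresh label.

\paragraph{The plan.}
Write the target regret as $e^{-L}$. Treating a single scale with failure probability $e^{-L}$ takes order $L$ labels, so we cannot treat all $L$ scales in this way. We treat only the middle scale $r=e^{-L/2}$. This produces a small part $\nu$ of the marginal and a classifier $g$ that leads by $r$ on $\nu$ over every classifier that differs from $g$ elsewhere.

We then audit $g$ on the remaining mass, spending on average a number of labels per scale that does not depend on $L$. The expected cost of wrong decisions in the audit is covered by the lead $r$. If the audit accepts, only $\nu$ remains to be learned. If it rejects, it exhibits a place where abstaining beats $g$ by much more than $e^{-L}$, and the rest may be learned less accurately. In both cases the remaining problems have at most $0.7L$ scales in total.

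\paragraph{The barrier.}
The first subroutine works with a finite subclass $\cH\subseteq\F$.

\begin{tcolorbox}[breakable]
\begin{Algorithm}[$\textsc{Barrier}(\rho,\cH,r,\gamma)$]
\label{alg:barrier}
\hfill
\begin{itemize}
\item Set $\ell=48\ln(2|\cH|/\gamma)/p$, $N=\lceil40s\ell/p\rceil$, $w=r/\ell$ and $S_0\equiv0$. Mass is moved from $\rho$ into initially empty pieces $\nu_1,\dots,\nu_N$, whose current sum is $\nu$. A pair $(f,f')\in\cH^2$ is \emph{open} if $(\rho-\nu)(f\ne f')>0$. If at any time no pair is open, \textbf{return} $\nu$ and any $g\in\cH$.
\item \textbf{for} $i=1,\dots,N$:
\begin{enumerate}
\item While $|\nu_i|<w$, do the following. Let $\pi$ be the law on the currently open pairs with weights $\exp\big(\frac p{32}(S_{i-1}(f)+S_{i-1}(f'))\big)$. Choose $x$ in the support of $\rho-\nu$ at which
\[
\mu_i(x):=\E_\pi\frac{f(x)+f'(x)}2\quad\text{satisfies}\quad|\mu_i(x)|\le1-\frac1{2s}.
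\]
Lemma \ref{lem:split} provides such a point. Move mass from $x$ into $\nu_i$ until none is left at $x$ or $|\nu_i|=w$.
\item Draw $(X_i,Y_i)$ from $\nu_i$ and set
\[
S_i(f)=S_{i-1}(f)+\big(f(X_i)-\mu_i(X_i)\big)\big(Y_i-\tfrac p2\mu_i(X_i)\big).
\]
\end{enumerate}
\item With the $i$-th summand evaluated at $X_i$, compute
\[
D^+(f)=\ell+\sum_{i=1}^N\Big((f-\mu_i)Y_i-2p(1-|\mu_i|)+\tfrac p6|f-\mu_i|\Big).
\]
\item If some $g\in\cH$ has $D^+(g)>-\ell$, \textbf{return} $\nu$ and $g$. Otherwise \textbf{return} $\nu$ and the classifier $\bar\mu$ that uses $\mu_i$ on $\nu_i$.
\end{itemize}
\end{Algorithm}
\end{tcolorbox}

\begin{Lemma}
\label{lem:barrier}
Algorithm \ref{alg:barrier} requests $O(sp^{-2}\log(|\cH|/\gamma))$ labels and returns $\nu\le\rho$ with $|\nu|\le41sr/p$. With probability at least $1-\gamma$:
\begin{enumerate}
\item[(a)] if it returns $\bar\mu$, then $G_\nu(\bar\mu)\ge G_\nu(f)+r$ for all $f\in\cH$;
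\item[(b)] if it returns $g$, then $G_\nu(g)\ge G_\nu(f)+r$ for all $f\in\cH$ with $(\rho-\nu)(f\ne g)>0$.
\end{enumerate}
\end{Lemma}

\paragraph{The audit.}
Fix $g\in\F$. Write $A_f=\{f\ne g\}$ and $\Delta_\nu(f)=G_\nu(f)-G_\nu(g)$. For $t>0$, Lemma \ref{lem:peel} constructs a measure $\nu=\peel(\rho,g,t)$ with
\begin{equation}
\label{eq:peel}
\nu\le\rho,\qquad|\nu|\le st,\qquad\nu(A_f)\ge\min\{t,\rho(A_f)\}\quad\text{for all }f\in\F.
\end{equation}
For $K\ge1$ and a large absolute constant $C$, put
\[
m=m(K)=\left\lceil\frac{Cs(d\log s+K)}{p^2}\right\rceil,
\qquad
\widehat\Delta_k(f)=\frac{|\nu|}m\sum_{i=1}^k\big(f(X_i)-g(X_i)\big)Y_i,
\]
where the $(X_i,Y_i)$ are independent draws from $\nu$.

\begin{tcolorbox}[breakable]
\begin{Algorithm}[$\textsc{Audit}(\rho,g,r,M,K)$]
\label{alg:audit}
Start with $\sigma=\beta=0$ and $t=t_0=r/p$. Call $f\in\F$ \emph{alive} if $(\rho-\sigma)(A_f)>0$. Repeat the following steps.
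\begin{enumerate}
\item If no classifier is alive, set $\sigma=\rho$ and $\beta=0$, and \textbf{accept}.
\item Start a round with $\nu=\peel(\rho-\sigma,g,t)$. For $k=1,\dots,m$, add $\nu/m$ to $\sigma$ and make the $k$-th draw from $\nu$. The round stops and \emph{fails} as soon as some $f\in\F$ satisfies
\begin{equation}
\label{eq:fail}
\widehat\Delta_k(f)+2p\,\frac km\,\nu(A_f)>\frac{pt}8 .
\end{equation}
\item If the round did not fail, double $t$. If it failed at step $k$, take one $f$ satisfying \eqref{eq:fail}, add $\frac{2^{-M}t_0}{t}\cdot\frac km\,\nu|_{A_f}$ to $\beta$, and then halve $t$.
\item After the $M$-th failure, \textbf{reject}.
\end{enumerate}
\end{Algorithm}
\end{tcolorbox}

The measure $\sigma$ is the mass committed to $g$. Its part $\beta$ is where abstention appears to be better than $g$.

\begin{Lemma}
\label{lem:audit}
Let $|\rho|\le1$, $r\le p$ and $T=2M+\lceil\log_2(p/r)\rceil$. Algorithm \ref{alg:audit} requests at most $Tm(K)$ labels. It ends with $\beta\le\sigma\le\rho$ and $|\beta|\le sM2^{-M}r/p$. Moreover:
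\begin{enumerate}
\item[(i)] $\E\,\Delta_\sigma(f)\le r$ for every $f\in\F$;
\item[(ii)] if $\Delta_\rho(f)>r$ for some $f\in\F$, it accepts with probability at most $e^{-K}$;
\item[(iii)] the probability that it rejects with $G_\beta(0)-G_\beta(g)<2^{-M}r/64$ is at most $2^Te^{-KM/4}$.
\end{enumerate}
\end{Lemma}

Part (i) has no error term in $K$. For constant $K$, the audit may accept a poor classifier $g$ with constant probability. In that case the mass committed to $g$ on the rejecting runs has negative regret, and this cancels the loss on average.

\subsection{The algorithm}

Let $L_0=C_0\log(s/p)$ for a large absolute constant $C_0$. The algorithm has an expectation mode and a probability mode, which differ in one instruction. All recursive calls keep the mode and use the confidence parameter $\delta/4$. A call on the zero measure returns any classifier.

\begin{tcolorbox}[breakable]
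\begin{Algorithm}[$\textsc{Learn}(\rho,L)$ with confidence parameter $\delta$]
\label{alg:learn}
Rescale $\rho$ to mass $1$.
\begin{enumerate}
\item If $L\le L_0$, \textbf{return} the output of the procedure in Appendix \ref{app:midupper}, run with regret $e^{-L}/2$ and failure probability $\delta e^{-L}/4$.
\item Set $r=e^{-L/2}$, $\gamma=\delta e^{-L}/16$, $M=\lceil L/20\rceil$ and $K=400\log(1/\delta)$. Let $\cH\subseteq\F$ be a smallest $(e^{-L}/8)$-cover of $\F$ in the metric $\rho(f\ne f')$.
\item Run $\textsc{Barrier}(\rho,\cH,r,\gamma)$ and put $\rho'=\rho-\nu$. If it returns $\bar\mu$, \textbf{return} the classifier using $\bar\mu$ on $\nu$ and $\textsc{Learn}(\rho',0.6L)$ on $\rho'$.
\item Otherwise run $\textsc{Audit}(\rho',g,r,M,K)$. If it accepts, \textbf{return} the classifier using $g$ on $\rho'$ and $\textsc{Learn}(\nu,0.6L)$ on $\nu$.
\item If it rejects, then in probability mode only, replace $\sigma$ by $\beta$. \textbf{Return} the classifier using $0$ on $\beta$, $g$ on $\sigma-\beta$, $\textsc{Learn}(\rho'-\sigma,0.6L)$ on $\rho'-\sigma$, and $\textsc{Learn}(\nu,0.1L)$ on $\nu$.
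\end{enumerate}
\end{Algorithm}
\end{tcolorbox}

The two lemmas are proved in Appendices \ref{app:barrier} and \ref{app:audit}, and Theorem \ref{thm:upper} in Appendix \ref{app:upper}.

\begin{Remark}
We have not determined the constants that depend on the class. In expectation, a factor $d\log s$ separates Theorem \ref{thm:upper} from Corollary \ref{cor:lower}(b) as $\eps\to0$. We have also made no attempt to save computation or unlabeled data.
\end{Remark}

\begin{thebibliography}{99}
\small
\bibitem[Audibert(2007)]{A07} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NeurIPS}, 2007.
\bibitem[Balcan et~al.(2009)]{BBL09} M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. \emph{J. Comput. Syst. Sci.}, 75, 2009.
\bibitem[Bousquet and Zhivotovskiy(2019)]{BZ19} O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.
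\bibitem[Brakensiek and Guruswami(2025)]{BG25} J. Brakensiek and V. Guruswami. Redundancy is all you need. \emph{STOC}, 2025. arXiv:2411.03451.
\bibitem[Burnashev and Zigangirov(1974)]{BZ74} M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. \emph{Probl. Inf. Transm.}, 10, 1974.
\bibitem[Castro and Nowak(2008)]{CN08} R. Castro and R. Nowak. Minimax bounds for active learning. \emph{IEEE Trans. Inf. Theory}, 54, 2008.
\bibitem[Cesa-Bianchi et~al.(2005)]{CLS05} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Trans. Inf. Theory}, 51, 2005.
\bibitem[Chow(1970)]{Chow70} C. K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inf. Theory}, 16, 1970.
\bibitem[Dasgupta(2005)]{D05} S. Dasgupta. Coarse sample complexity bounds for active learning. \emph{NeurIPS}, 2005.
\bibitem[Feige et~al.(1994)]{FRPU94} U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23, 1994.
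\bibitem[Hanneke(2025)]{H25} S. Hanneke. Agnostic active learning is always better than passive learning. \emph{NeurIPS}, 2025.
\bibitem[Hanneke and Yang(2015)]{HY15} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.
\bibitem[Haussler(1995)]{H95} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 69, 1995.
\bibitem[Jain and Jamieson(2019)]{JJ19} L. Jain and K. Jamieson. A new perspective on pool-based active classification and false-discovery control. \emph{NeurIPS}, 2019. arXiv:2008.06555.
\bibitem[K\"a\"ari\"ainen(2006)]{K06} M. K\"a\"ari\"ainen. Active learning in the non-realizable case. \emph{ALT}, 2006.
\bibitem[Li et~al.(2022)]{LKFS22} G. Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022.
\bibitem[Li et~al.(2001)]{LLS01} Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. Syst. Sci.}, 62, 2001.
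\bibitem[Neu and Zhivotovskiy(2020)]{NZ20} G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. \emph{COLT}, 2020.
\bibitem[Nowak(2011)]{N11} R. Nowak. The geometry of generalized binary search. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
\bibitem[Puchkin and Zhivotovskiy(2021)]{PZ21} N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. \emph{COLT}, 2021. arXiv:2102.00451.
\bibitem[Raginsky and Rakhlin(2011)]{RR11} M. Raginsky and A. Rakhlin. Lower bounds for passive and active learning. \emph{NeurIPS}, 2011.
\bibitem[Wintenberger(2017)]{W17} O. Wintenberger. Optimal learning with Bernstein online aggregation. \emph{Machine Learning}, 106, 2017.
\bibitem[Zhu and Nowak(2022)]{ZN22} Y. Zhu and R. Nowak. Efficient active learning with abstention. \emph{NeurIPS}, 2022. arXiv:2204.00043.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:lower}}
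\label{app:lower}

Put $h=5p\le1/2$. The Kullback--Leibler divergence between labels with means $h$ and $-h$ is $\kappa=h\ln\frac{1+h}{1-h}\le2.2h^2=55p^2$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1.} Give $x_{ij}$ the mass $w_j=c4^{-j}/k$, where $c\ge3$ is the normalizing constant. Under $P_0$ let $y=hf_0$. Obtain $P_{ij}$ from $P_0$ by reversing the sign of $y(x_{ij})$. At a point with Bayes label $b$, the regret of $\mu$ against $b$ per unit of mass is
\begin{equation}
\label{eq:point}
h(1-b\mu)-2p(1-|\mu|)\ge3p(1-b\mu)\ge0 .
\end{equation}

\textbf{Step 2.} Let $\widehat\mu$ be the output, and let $E_{ij}=\{\widehat\mu(x_{ij})f_0(x_{ij})>1/2\}$. Under $P_0$, outside $E_{ij}$ the regret against $f_0$ is at least $\frac32pw_j$ by \eqref{eq:point}.

Under $P_{ij}$, on $E_{ij}$ the regret against the Bayes rule is at least $\frac92pw_j$. The classifier $f_{ij}$ differs from the Bayes rule only at points $x_{il}$ with $l>j$, which have total mass at most $w_j/3$. So the regret of $\widehat\mu$ against $f_{ij}$ is at least $\frac92pw_j-\frac23hw_j>pw_j$.

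In both cases $\ex\ge pw_j/2>\eps$. A successful learner thus has $P_0(E_{ij}^c)+P_{ij}(E_{ij})\le2\delta$.

\textbf{Step 3.} Let $N_{ij}$ count the requests at $x_{ij}$. The unlabeled data have the same law under $P_0$ and $P_{ij}$. By the chain rule, the divergence between the two laws of the whole interaction is $\kappa\E_0N_{ij}$. The Bretagnolle--Huber inequality $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ gives $\kappa\E_0N_{ij}\ge\ln\frac1{4\delta}$. Summing over $i$ and $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
(a) Start with $\F_0=\F$. Given an infinite class $\F_{j-1}$, choose a point $x_{1j}$ at which its members are not unanimous. This point divides $\F_{j-1}$ into two nonempty parts. Let $\F_j$ be an infinite part, and take $f_{1j}$ from the other. Any $f_0\in\F_J$ completes a $(1,J)$-ladder.

For $\eps\le p^2$, the choice $J=\lfloor\log_4(p/\eps)\rfloor\gtrsim\log(1/\eps)$ gives the first bound. Markov's inequality gives $\bar n_+(\eps)\ge n(\sqrt\eps,\sqrt\eps)$, and the second bound follows.

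(b) A largest star is an $(s,1)$-ladder. For this ladder, the Bayes rule of each hard distribution agrees on the support with a member of $\F$. Hence $\ex\ge0$ by \eqref{eq:point}, and $\E\,\ex\le\eps$ implies $\Pr(\ex>p/(4s))\le4s\eps/p$. Apply Theorem \ref{thm:lower}.

(c) Let $k=\lfloor s/2\rfloor$ and $\X=\{1,\dots,k\}\times\mathbb N$. Take $f_0\equiv-1$ and the functions $f_{ij}$ that are positive exactly on $\{(i,l):l\ge j\}$. These sets are pairwise nested or disjoint, so $d=1$. On each copy of $\mathbb N$ the class consists of thresholds, so a star has at most two points there. The class contains a $(k,J)$-ladder with $J=\lfloor\log_4(p/(k\eps))\rfloor\gtrsim\log(1/\eps)$.
\end{proof}

\section{Proof of Theorem \ref{thm:midlower}}
\label{app:midlower}

\textbf{Step 1.} Suppose that $P_X$ has finite support and $|y|=h=5p$. Suppose also that every set $\{f\ne f'\}$ of positive mass has a point carrying at least $3/4$ of that mass. Write $G=G_{P_X}$. The heavy point determines the sign of $G(f)-G(f')$, and
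\[
|G(f)-G(f')|\ge2h\left(\tfrac34-\tfrac14\right)P_X(f\ne f')=hP_X(f\ne f').
\]
Let $f^*$ maximize $G$ over $\F$. By \eqref{eq:mid} and the triangle inequality,
\begin{equation}
\label{eq:nogain}
G(f^*)-G\Big(\frac{f+f'}2\Big)\ge\frac p2\big(P_X(f\ne f^*)+P_X(f'\ne f^*)\big)\ge0 .
\end{equation}
The distributions of Appendix \ref{app:lower} with $k=1$ satisfy these assumptions for every class. On them a mid-point learner has $\ex\ge0$, so the proof of the bound on $\bar n_+$ gives the first claim.

\medskip\noindent
\textbf{Step 2.} For thresholds, let $J=\lfloor\log_8(p/\eps)\rfloor$. For $j\le J$, the points of \emph{level} $j$ are the odd multiples of $2^{-j}$ in $(0,1)$. Give each of them the mass $c8^{-j}$, where $c\ge6$ is the normalizing constant. For $\omega\in\{-1,1\}^J$, let $y=h\omega_j$ on level $j$.

An interval that meets the support contains a unique point of least level $j$, and at most $2^i$ points of level $j+i$. Since $\sum_{i\ge1}2^i8^{-i}=1/3$, Step 1 applies. By \eqref{eq:nogain}, a mid-point classifier with $\ex\le\eps$ equals $f^*$ on the support.

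Moreover, $f^*$ determines $\omega$. Its cut can be placed inside a dyadic interval of length $2^{-J}$. Let $x$ be the center of the dyadic interval of length $2^{1-j}$ that contains the cut. A threshold with its cut in the other half of this interval differs from $f^*$ on a set whose heavy point is $x$. Hence $f^*(x)=\omega_j$. The learner therefore identifies $\omega$ with probability at least $7/8$.

\medskip\noindent
\textbf{Step 3.} It remains to bound the cost of reading $J$ noisy bits. Such bounds go back to \citet{FRPU94}, and we include a proof. Let $\omega$ be uniform. The posterior is a product measure. Let $\Lambda_j$ be the final log-likelihood ratio in favor of the true value of $\omega_j$. Then $\sum_j\E\Lambda_j\le n\kappa$ and $\E e^{-\Lambda_j}=1$, so $\E\sum_j|\Lambda_j|\le n\kappa+2J$.

By the inequalities of Markov and Jensen, with probability at least $1/2$,
\[
\sum_je^{-|\Lambda_j|}\ge J\exp(-2n\kappa/J-4).
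\]
The posterior probability of any guess is at most $\prod_j(1+e^{-|\Lambda_j|})^{-1}\le(1+\sum_je^{-|\Lambda_j|})^{-1}$. If $2n\kappa\le J(\ln J-4)$, the error probability is therefore at least $1/4$. Hence $n\ge J(\ln J-4)/(110p^2)$. Together with Corollary \ref{cor:lower}(a), this proves the second claim. \hfill$\square$

\section{Proof of Proposition \ref{prop:midupper}}
\label{app:midupper}

We work in the finite setting of Section \ref{sec:strategy}, with $|\rho|=1$, and obtain regret at most $\eps$ with probability $1-\delta$. Let $J=\lceil\log_2(2/\eps)\rceil$, $K=\log(J/\delta)$ and $V_0=\F$.

In round $j=0,\dots,J-1$, put $t=2^{-j}$ and choose any $g\in V_j$. Make $m(K)$ draws from $\nu=\peel(\rho,g,t)$; if $\nu=0$, set $\widehat\Delta_m=0$. Let
\[
V_{j+1}=\Big\{f\in V_j:\widehat\Delta_m(f)\ge\max_{V_j}\widehat\Delta_m-pt/4\Big\}.
\]
If two members of $V_{j+1}$ differ on mass greater than $t/2$, return their mid-point. If this never happens, return any member of $V_J$.

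When round $j$ is reached, $V_j$ has diameter at most $t$. By \eqref{eq:peel}, $\nu=\rho$ on $A_f$ for all $f\in V_j$. By Lemma \ref{lem:dev} with $z=1$, with probability $1-\delta$ we have $|\widehat\Delta_m-\Delta_\rho|\le pt/8$ on $V_j$ in all rounds. On this event a maximizer $f^*$ of $G_\rho$ is never removed, and every member of $V_{j+1}$ has regret at most $pt/2$ against $f^*$.

By \eqref{eq:mid}, a mid-point returned in round $j$ has regret at most $pt/2-pt<0$. A member of $V_J$ has regret at most $2\cdot2^{-J}\le\eps$. The number of labels is at most $Jm(K)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:barrier}}
\label{app:barrier}

The algorithm requests at most $N$ labels, and $|\nu|\le Nw\le41sr/p$. If it runs out of open pairs, claim (b) is vacuous. We consider runs that complete all $N$ steps. In the $i$-th term of each sum below, functions are evaluated at $X_i$. Put
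\[
V=\sum_i(1-\mu_i^2),\qquad U(f)=\sum_i|f-\mu_i|,\qquad\widehat D(f)=\sum_i\xi_i(f),
\]
where $\xi_i(f)=(f-\mu_i)Y_i-2p(1-|\mu_i|)$. The choice of the points gives $V\ge N/(2s)\ge20\ell/p$.

\medskip\noindent
\textbf{Step 1.} Let $\eta=p/32$. Let $\Phi_i$ be the sum of $e^{\eta(S_i(f)+S_i(f'))}$ over the pairs open after step $i$. Step $i$ multiplies the weight of a pair by $e^u$, where
\[
u=\eta(f+f'-2\mu_i)\big(Y_i-\tfrac p2\mu_i\big),\qquad|u|\le1 .
\]
Consider the law $\pi$ that was in use when the point $X_i$ was moved into $\nu_i$. Its support contains every pair open after step $i$, and contains only pairs open after step $i-1$. By the definition of $\mu_i$, we have $\E_\pi u=0$ and $\E_\pi u^2\le16\eta^2(1-\mu_i^2)$. Since $e^u\le1+u+u^2$,
\[
\Phi_i\le\Phi_{i-1}\E_\pi e^u\le\Phi_{i-1}\exp\big(16\eta^2(1-\mu_i^2)\big).
\]
As $\Phi_0\le|\cH|^2$, every pair open at the end satisfies $S_N(f)+S_N(f')\le2\ell+pV/2$.

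For $f=\pm1$ and $|\mu|\le1$ we have $-(f-\mu)\mu=|f-\mu|-(1-\mu^2)$ and $2(1-|\mu|)\ge1-\mu^2$. Thus $S_N(f)\ge\widehat D(f)+\frac p2U(f)+\frac p2V$. For every open pair it follows that
\[
\widehat D(f)+\widehat D(f')+\tfrac p2\big(U(f)+U(f')\big)\le2\ell-\tfrac p2V\le-8\ell .
\]
Since $D^+=\widehat D+\frac p6U+\ell$, this reads
\begin{equation}
\label{eq:pair}
D^+(f)+D^+(f')+\tfrac p3\big(U(f)+U(f')\big)\le-6\ell .
\end{equation}

\medskip\noindent
\textbf{Step 2.} The conditional means of the $\xi_i(f)$ add up to
\[
D(f)=\frac1w\sum_i\big(G_{\nu_i}(f)-G_{\nu_i}(\mu_i)\big).
\]
From $1-|\mu_i|\le|f-\mu_i|\le2$ we get $|\xi_i|\le4$ and $\xi_i^2\le8|f-\mu_i|$. Take $\lambda=\pm p/48$. The inequality $e^{u-u^2}\le1+u$ for $|u|\le1/2$ shows that
\[
\exp\big(\lambda(\widehat D(f)-D(f))-8\lambda^2U(f)\big),
\]
formed with partial sums, is a supermartingale. By Markov's inequality and a union bound, with probability $1-\gamma$ we have $|\widehat D-D|\le\frac p6U+\ell$ on $\cH$. Equivalently,
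\begin{equation}
\label{eq:sandwich}
D^+(f)-\tfrac p3U(f)-2\ell\le D(f)\le D^+(f)\qquad\text{for all }f\in\cH.
\end{equation}

\medskip\noindent
\textbf{Step 3.} Assume \eqref{eq:sandwich}. If $\bar\mu$ is returned, then $D(f)\le-\ell$ for all $f\in\cH$. Claim (a) follows from \eqref{eq:glue} and $w\ell=r$. If $g$ is returned and $(f,g)$ is open, then \eqref{eq:sandwich} and \eqref{eq:pair} give
\[
\frac{G_\nu(g)-G_\nu(f)}w=D(g)-D(f)\ge D^+(g)-\tfrac p3U(g)-2\ell-D^+(f)\ge2D^+(g)+4\ell\ge2\ell .
\]
This proves (b). \hfill$\square$

\section{Proof of Lemma \ref{lem:audit}}
\label{app:audit}

\textbf{Step 1.} Call a round \emph{successful} if it does not fail. A successful round adds all of $\nu$ to $\sigma$. By \eqref{eq:peel},
\begin{equation}
\label{eq:alive}
\text{if $f$ is alive after a successful round, then $\nu(A_f)\ge t$ in that round.}
\end{equation}
Also by \eqref{eq:peel}, no classifier is alive after a successful round with $t\ge1$. The $j$-th successful round has $t\ge2^{j-M}t_0$. Hence there are at most $M+\lceil\log_2(1/t_0)\rceil$ successful rounds, and at most $T$ rounds in all.

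Since $t\ge2^{-M}t_0$ throughout, we have $\beta\le\sigma$. Each failure adds mass at most $s2^{-M}t_0$ to $\beta$.

\medskip\noindent
\textbf{Step 2.} We prove (i). Fix $f$. Let $\widehat\Delta$ be the running sum, over all draws in all rounds, of the terms $\xi=\frac{|\nu|}m(f(X)-g(X))Y$. Put $W=\widehat\Delta+p\sigma(A_f)$. We claim that if $f$ is alive at the start of a round, then
\begin{equation}
\label{eq:ledger}
W\le p(t_0-t)/2 .
\end{equation}
This holds initially. One draw raises the left side of \eqref{eq:fail} by at most $3st/m\le pt/8$. At the end of any round, that left side is therefore at most $pt/4$. So $W$ grows by at most $pt/4$, to at most $p(t_0-t/2)/2$. This is \eqref{eq:ledger} after a failure. If the round is successful and $f$ stays alive, then by \eqref{eq:alive} the change in $W$ is at most $pt/8-pt\le-pt/2$. This is \eqref{eq:ledger} with $2t$ in place of $t$.

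Once $f$ is no longer alive, none of $\widehat\Delta$, $\sigma(A_f)$ and $\Delta_\sigma(f)$ changes. Hence every run ends with
\begin{equation}
\label{eq:final}
\widehat\Delta+p\sigma(A_f)\le pt_0/2=r/2 .
\end{equation}
Each term $\xi$ has conditional mean $\Delta_{\nu/m}(f)$, which is the simultaneous increment of $\Delta_\sigma(f)$. The number of draws is bounded, so optional stopping gives $\E\,\Delta_\sigma(f)=\E\widehat\Delta\le r/2$.

\medskip\noindent
\textbf{Step 3.} We prove (ii). Fix $f$ and let $v=\rho(A_f)$. By \eqref{eq:alive} and induction, $t\le\max\{t_0,2v\}$ in every round that starts with $f$ alive. In these rounds $|\nu|/m\le a:=s(t_0+2v)/m$, and in all other rounds $\xi=0$. Thus $|\xi|\le2a$, and the conditional second moment of $\xi$ is at most $4a\nu(A_f)/m$.

Let $\lambda=p/(8a)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ shows that
\[
\exp\big(\lambda(\Delta_\sigma(f)-\widehat\Delta)-4\lambda^2a\,\sigma(A_f)\big)
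\]
is a supermartingale. Since $m\ge32sK/p^2$, with probability at least $1-e^{-K}$ the run ends with
\[
\Delta_\sigma(f)\le\widehat\Delta+\frac{pv}2+\frac{8aK}p\le\widehat\Delta+pv+\frac r4 .
\]
If the audit accepts on this event, then $\sigma=\rho$, and \eqref{eq:final} gives $\Delta_\rho(f)\le3r/4$.

\medskip\noindent
\textbf{Step 4.} We prove (iii). For the analysis, complete the sample of each round to $m$ draws. Let $\zeta$ be the least $z\ge1$ for which \eqref{eq:dev} holds in that round. By Lemma \ref{lem:dev}, conditionally on the previous rounds, $\Pr(\zeta-1>x)\le e^{-Kx}$ for all $x\ge0$. So the conditional mean of $e^{K(\zeta-1)/2}$ is at most $2$. There are at most $T$ rounds, and therefore
\begin{equation}
\label{eq:zeta}
\Pr\Big(\sum_{\text{rounds}}(\zeta-1)>M/2\Big)\le2^Te^{-KM/4}.
\end{equation}

Consider a round that fails at step $k$, and let $f$ be the classifier chosen in it. Put $\tau=\frac km\nu|_{A_f}$. By \eqref{eq:fail} and \eqref{eq:dev},
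\[
\Delta_\tau(f)=\frac km\Delta_\nu(f)\ge\frac{pt}8-2p|\tau|-\frac p{16}\big(|\tau|+\zeta t\big).
\]
Since $f=-g$ on $A_f$,
\[
G_\tau(0)-G_\tau(g)=2p|\tau|+\tfrac12\Delta_\tau(f)\ge\frac{pt}{32}(2-\zeta).
\]
This round adds $(2^{-M}t_0/t)\tau$ to $\beta$. It thus contributes at least $2^{-M}r(2-\zeta)/32$ to $G_\beta(0)-G_\beta(g)$. Outside the event in \eqref{eq:zeta}, the values $2-\zeta$ of the $M$ failed rounds add up to at least $M/2$. This proves (iii). \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

We show that, for each fixed $f\in\F$, the regret of $\textsc{Learn}(\rho,L)$ against $f$ is at most $e^{-L}|\rho|$. In expectation mode this bound is on the mean. In probability mode it holds with probability $1-\delta$. The theorem then follows from the label count in Step 4 and the reduction in Section \ref{sec:strategy}, with $L=\log(1/\eps)$ and, in expectation mode, $\delta=1/2$.

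We use induction on the depth of the recursion and assume $|\rho|=1$. Regret never exceeds $2$, so the case $L\le L_0$ follows from Appendix \ref{app:midupper}. Let $L>L_0$. Note that $2^{-M}\ge\frac12e^{-0.035L}$ and $|\nu|\le41se^{-L/2}/p$. If $C_0$ is large enough, then $r\le p$, $T\le L$, and
\begin{equation}
\label{eq:numbers}
e^{-0.6L}|\nu|\le\frac{e^{-L}}4,\qquad
e^{-0.6L}+e^{-0.1L}|\nu|\le\frac{2^{-M}r}{64},\qquad
2sM2^{-M}\le p .
\end{equation}
The choice of $K$ gives $2^Te^{-KM/4}\le e^{L-5L\log(1/\delta)}\le\gamma$ and $e^{-K}\le\delta/4$.

\medskip\noindent
\textbf{Step 1.} Replace $f$ by its nearest neighbor in $\cH$. This changes the regret by at most $e^{-L}/4$. Condition on an outcome of \textsc{Barrier} for which the conclusions of Lemma \ref{lem:barrier} hold; the other outcomes have probability at most $\gamma$. If $\bar\mu$ is returned, its regret on $\nu$ is at most $-r$. By induction the regret on $\rho'$ is at most $e^{-0.6L}\le r$, in the mean or with probability $1-\delta/4$. This settles that case.

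Suppose that $g$ is returned. If $\rho'(f\ne g)=0$, set $c=0$ and $f'=f$. Otherwise set $c=r$ and $f'=g$. In both cases $G_\nu(f)\le G_\nu(f')-c$.

Let $\Reg_1$ be the regret against $f'$ of the recursive call on $\nu$. Let $\Reg_2$ be the regret against $f$ of the call on $\rho'-\sigma$, with $\Reg_2=0$ if the audit accepts. Put $B=G_\beta(0)-G_\beta(g)$. By \eqref{eq:glue}, the regret of the output against $f$ is at most $Z_1+Z_2$, where
\[
Z_1=\Delta_\sigma(f)-c,\qquad Z_2=\Reg_1+\Reg_2-B .
\]
If $c=0$, then $Z_1=0$. We always have $Z_2\le2$.

Call the audit \emph{good} if it accepts, or if it rejects with $B\ge2^{-M}r/64$. By Lemma \ref{lem:audit}(iii), it is good with probability at least $1-\gamma$. The recursive calls use fresh labels, so the induction hypothesis applies to them conditionally on the audit.

\medskip\noindent
\textbf{Step 2.} In expectation mode, $\E Z_1\le0$ by Lemma \ref{lem:audit}(i). This mean is taken over all outcomes of the audit. Given an accepting audit, the mean of $Z_2$ is at most $e^{-L}/4$, by induction and the first inequality in \eqref{eq:numbers}. Given a good rejecting audit, it is at most $0$, by the second inequality. Adding the cost of the cover and of the two exceptional events, the expected regret is at most
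\[
\frac{e^{-L}}4+\frac{e^{-L}}4+2\gamma+2\gamma\le e^{-L}.
\]

\medskip\noindent
\textbf{Step 3.} In probability mode, the probability that the audit accepts and $Z_1>0$ is at most $e^{-K}$, by Lemma \ref{lem:audit}(ii). If the audit rejects, then $\sigma=\beta$. The third inequality in \eqref{eq:numbers} gives $\Delta_\sigma(f)\le2|\beta|\le r$, so $Z_1\le0$. If the audit is good and the recursive calls succeed, then $Z_2\le e^{-L}/4$ as in Step 2. The regret is therefore at most $e^{-L}$, except with probability at most $2\gamma+e^{-K}+2\cdot\delta/4\le\delta$.

\medskip\noindent
\textbf{Step 4.} We count the labels. By \citet{H95}, a class of VC dimension $d$ has a $u$-cover of size at most $e(d+1)(2e/u)^d$. Hence $\ln|\cH|\lesssim dL$. Write $m_0=m(\log(1/\delta))$, where $\delta$ and $L$ now refer to the root call.

A call at depth $j$ has confidence parameter $4^{-j}\delta$. By Lemmas \ref{lem:barrier} and \ref{lem:audit}, if its parameter is $L'>L_0$, it requests $O((1+j)L'm_0)$ labels itself. The parameters at depth $j$ add up to at most $0.7^jL$. All these calls together request $O(Lm_0)$ labels.

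A call at depth $j$ with parameter $L'\le L_0$ requests $O((1+j)L'(m_0+sL_0/p^2))$ labels. If $L\le L_0$, this already proves the theorem. Otherwise every such call has $L'>L_0/10$. Since $0.6^{2/3}+0.1^{2/3}<0.93$, the values $(L')^{2/3}$ at depth $j$ add up to at most $0.93^jL^{2/3}$. There are thus at most $0.93^j(10L/L_0)^{2/3}$ such calls at depth $j$. Their total cost is at most a constant times
\[
L^{2/3}L_0^{1/3}m_0+\frac s{p^2}L^{2/3}L_0^{4/3}\le Lm_0+\frac s{p^2}\big(L+L_0^4\big).
\]
On every run, the number of labels is therefore $O(Lm_0+sL_0^4/p^2)$. \hfill$\square$

\section{Auxiliary results}

Throughout this section $\X$ is finite. The first two lemmas are forms of the relations that \citet{HY15} established between the star number, the disagreement coefficient, the extended teaching dimension and the splitting index. The peeling argument also appears in \citet[Lemma 3.3]{BG25}.

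\begin{Lemma}
\label{lem:peel}
For every measure $\rho$, every $g\in\F$ and every $t>0$, there is a measure $\nu$ satisfying \eqref{eq:peel}.
\end{Lemma}

\begin{proof}
Start from $\nu=0$. Take a minimal subset $S$ of the support of $\rho-\nu$ that meets every $A_f$ with $(\rho-\nu)(A_f)>0$. By minimality, for each $x\in S$ some $A_f$ meets $S$ exactly in $x$. So $S$ is a star centered at $g$, and $|S|\le s$.

Move mass into $\nu$ at unit rate from each point of $S$. When a point is exhausted, choose $S$ again; this happens finitely often. Stop at time $t$. Then $|\nu|\le st$. Moreover, $\nu(A_f)$ grows at rate at least $1$ for as long as it is less than $\rho(A_f)$.
\end{proof}

\begin{Lemma}
\label{lem:split}
Let $\pi$ be a law on pairs $(f,f')\in\F^2$ such that each pair differs somewhere on $Z\subseteq\X$. Let $\mu=\E_\pi(f+f')/2$. Then $1-|\mu(x)|\ge1/(2s)$ for some $x\in Z$.
\end{Lemma}

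\begin{proof}
Let $b=\sign\mu$, with $\sign0=1$. Take a minimal $S\subseteq Z$ such that all members of $\F$ that agree with $b$ on $S$ coincide on $Z$. The set $Z$ itself has this property, and the empty set does not.

Fix $x\in S$. By minimality, two classifiers that differ on $Z$ both agree with $b$ on $S\setminus\{x\}$. One of them, call it $f_x$, must differ from $b$ at $x$. Hence, for any $x_0\in S$, the set $S\setminus\{x_0\}$ is a star centered at $f_{x_0}$. This gives $|S|\le s+1\le2s$.

In every pair, at least one member differs from $b$ on $S$. Therefore
\[
\sum_{x\in S}(1-|\mu(x)|)=\sum_{x\in S}\big(\pi(f(x)\ne b(x))+\pi(f'(x)\ne b(x))\big)\ge1 . \qedhere
\]
\end{proof}

We use the following theorem of \citet{LLS01}.

\begin{Lemma}
\label{lem:lls}
Let $\mathcal S$ be a family of sets with VC dimension at most $D$, and let $\alpha,\lambda,\gamma\in(0,1]$. Let $P_m$ be the empirical measure of $m\ge C_1(D\log(1/\lambda)+\log(1/\gamma))/(\alpha^2\lambda)$ independent draws from $P$, where $C_1$ is an absolute constant. With probability at least $1-\gamma$, every $S\in\mathcal S$ satisfies
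\[
|P_m(S)-P(S)|\le\alpha\big(\min\{P(S),P_m(S)\}+\lambda\big).
\]
\end{Lemma}

The original statement has $P(S)+P_m(S)$ in place of the minimum. Applying it with $\alpha/4$ gives the form above. The next lemma makes the bound uniform over the initial segments of the sample.

\begin{Lemma}
\label{lem:dev}
Let $0<|\nu|\le st$, $K\ge1$, $m=m(K)$ and $z\ge1$. With probability at least $1-e^{-Kz}$,
\begin{equation}
\label{eq:dev}
\Big|\widehat\Delta_k(f)-\frac km\Delta_\nu(f)\Big|\le\frac p{16}\Big(\frac km\nu(A_f)+zt\Big)
\qquad\text{for all }f\in\F\text{ and }k\le m .
\end{equation}
\end{Lemma}

\begin{proof}
The left side is at most $4st$, so we may assume $z\le64s/p$. Put $\lambda=\min\{1,z/s\}$ and $\alpha=pz/(256s\lambda)\le1$. Then $\alpha^2\lambda\ge p^2z/(256^2s)$ and $\log(1/\lambda)\le\log s$.

Attach to each draw an independent time $\vartheta$, uniform on $[0,1]$, and list the draws in the order of their times. This does not change the law of the sample. Consider the sets
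\[
\{\vartheta\le u\},\qquad S^\pm_{f,u}=\{X\in A_f,\ Y=\pm f(X),\ \vartheta\le u\},\qquad f\in\F,\ u\in[0,1].
\]
They form a family of VC dimension $O(d)$. If $C$ is large enough, Lemma \ref{lem:lls} applies to it with $\gamma=e^{-Kz}$.

On the resulting event, fix $f$ and $k$. Let $v=\nu(A_f)$ and let $u$ be the $k$-th smallest time. Then $|u-k/m|\le\alpha(k/m+\lambda)$. We also have
\[
\widehat\Delta_k(f)=2|\nu|\big(P_m(S^+_{f,u})-P_m(S^-_{f,u})\big),
\qquad
u\Delta_\nu(f)=2|\nu|\big(P(S^+_{f,u})-P(S^-_{f,u})\big),
\]
so that $|\widehat\Delta_k(f)-u\Delta_\nu(f)|\le2\alpha(uv+2\lambda|\nu|)$. Using $|\Delta_\nu(f)|\le2v$ and $v\le|\nu|$, we obtain
\[
\Big|\widehat\Delta_k(f)-\frac km\Delta_\nu(f)\Big|\le8\alpha\Big(\frac kmv+\lambda|\nu|\Big).
\]
If $z\le s$, the right side is at most $\frac p{32}(\frac kmv+zt)$. If $z>s$, it is at most $16\alpha st=pzt/16$.
\end{proof}

\end{document}
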